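# Convergence and Exact Asymptotics of the Stable Weaver Algorithm for Incomplete Multinomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the stable weaver algorithm of Zhang & Yin (2019) converges on every incomplete multinomial data set for which it is defined, from every positive starting point. The original theorem shows that limit points are stationary, under a condition that keeps the iterates away from the boundary of the simplex. We remove that condition and show that the whole sequence has finite length and satisfies first-order optimality conditions in the limit. The log-likelihood may be nonconcave, and the maximum likelihood estimator need not exist. Every probability sub-sum in the likelihood is asymptotic to a constant times a product of rational powers of $t,\log t,\log\log t,\dots$, where $t$ is the iteration number. The log-likelihood error is either $O(t^{-1-\epsilon})$ or asymptotic to $c/t$, where the powers determine $c$. Bradley–Terry examples show that iterated logarithms of every depth occur.

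## 1. Introduction

Rankings with ties, team contests, and censored or truncated survival times all give partial information about a multinomial outcome. In each case an observation $y_i$ is drawn from a set $A_i$ of available categories and is only known to lie in a subset $C_i$, so that

$$\Pr(y_i\in C_i\mid A_i)=\frac{\sum_{k\in C_i}p_k}{\sum_{k\in A_i}p_k}.\tag{1}$$

Dong & Yin (2018) and Zhang & Yin (2019) write the resulting likelihood as

$$L(\boldsymbol p)\propto\prod_{k=1}^Kp_k^{a_k}\prod_{j=1}^q(\boldsymbol\delta_j^\intercal\boldsymbol p)^{b_j},\tag{2}$$

with the following ingredients.

- The parameter $\boldsymbol p$ lies in $\Theta=\{\boldsymbol p:p_k>0,\ \sum_kp_k=1\}$.
- The counts $a_k$ are nonnegative, and the counts $b_j$ may have either sign. Their total $s=\sum_ka_k+\sum_jb_j\ge0$ is the number of untruncated observations. We allow any rational counts.
- The columns $\boldsymbol\delta_j=(\delta_{j1},\dots,\delta_{jK})^\intercal$ of the matrix $\boldsymbol\Delta$ are nonzero and have arbitrary nonnegative real entries.

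Zhang & Yin (2019) maximize (2) by a minorization–maximization (MM) iteration, the stable weaver. Their main result (Theorem 4) is that the iterates have a limit point in $\Theta$ and that limit points are stationary. It requires the following condition, their Assumption 2:

$$\text{for all }k\ne k'\text{, some observation has }C_i=\{k\}\text{ and }k'\in A_i.\tag{3}$$

In a racing data set, (3) asks that every competitor has beaten every other one. Without it, the maximum likelihood estimator (MLE) may not exist, and the iterates may approach points where factors of the form (1) become $0/0$. Even under (3), stationarity of limit points does not imply that the sequence converges.

We prove convergence without (3) and find the asymptotic form of the iterates. Section 2 reviews earlier convergence results. Section 3 states our theorems and applies them, and Section 4 shows by examples that the slow rates they allow do occur. The Supplementary Material contains all proofs.

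## 2. Related Work

Convergence is well understood when only one kind of incompleteness is present, because the log-likelihood is then concave in $\boldsymbol p$ or in $\log\boldsymbol p$. If all $b_j$ are positive, the stable weaver is the EM algorithm for mixture weights, whose convergence was proved by Csiszár & Tusnády (1984). If all $b_j$ are negative, it is the iteration of Zermelo (1929) and Hunter (2004). Vojnovic et al. (2019) obtained linear rates for that iteration when the MLE exists, and Qu et al. (2023) analyzed it as an instance of Sinkhorn's matrix scaling. For scaling problems with no finite solution, Wang (2026) proved the sharp rate $O(1/t)$ with explicit constants. Holmes (2026) derived exact asymptotics for matrices with two blocks and left several blocks as a conjecture. Iterated logarithms have appeared in two other convex problems: logistic regression on separable data (Soudry et al., 2018) and gradient flows attached to quiver representations (Haiden et al., 2023).

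Concavity can fail when partial and conditional classification occur together, as in Turnbull (1976) and Huang et al. (2006). The standard substitute is the Łojasiewicz inequality (Absil et al., 2005; Attouch et al., 2013). Chen & So (2026) and Chen et al. (2026) extended this approach to boundary limits of Bregman methods, and Salek & Hayashi (2026) proved finite length in square-root coordinates for an entropic iteration. These boundary results need an objective that is continuous at the limit, which can fail for (2). Chen et al. (2026) also showed that their inequality fails for the logarithmic barrier, whose geometry matches that of a vanishing sub-sum here. In continuous time, Kurdyka et al. (2000) proved that analytic gradient trajectories have a limiting direction. Do et al. (2026) extended this to bounded and unbounded trajectories of definable functions; see also arXiv:2612.33902 on non-oscillation of such flows.

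We treat the discrete iteration with neither concavity nor compactness. From this literature we borrow square-root coordinates, and the idea of Kurdyka et al. (2000) of building a second monotone quantity by comparing the objective with the distance travelled. The form of our expansion is the one found in the convex setting by Soudry et al. (2018) and Haiden et al. (2023). The new step is a reduction that removes one direction of escape and leaves a descent problem of the same type in lower dimension.

## 3. Convergence of the Stable Weaver Algorithm

### 3.1. The Fixed-Point Iteration in Homogeneous Form

Append the pairs $(a_k,\boldsymbol e_k)$ and $(-s,\mathbf 1)$ to the pairs $(b_j,\boldsymbol\delta_j)$, where $\boldsymbol e_k$ is the $k$-th unit vector, and delete pairs with zero count. Index the resulting list by $J$, and let $J^+$ and $J^-$ index its positive and negative counts. Since $\sum_{j\in J}b_j=0$, the function

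$$\ell(\boldsymbol x)=\sum_{j\in J}b_j\log\boldsymbol\delta_j^\intercal\boldsymbol x,\qquad\boldsymbol x\in(0,\infty)^K,$$

is invariant under scaling. On $\Theta$ it is the log-likelihood, and its gradient is that of the Lagrangian used by Zhang & Yin (2019). Define conditional probabilities and expected counts by

$$\pi_{jk}=\frac{\delta_{jk}x_k}{\boldsymbol\delta_j^\intercal\boldsymbol x},\qquad N_k^\pm=\sum_{j\in J^\pm}|b_j|\,\pi_{jk}.$$

These are also invariant under scaling. The stable weaver can therefore be written as

$$x_k^{(t+1)}=x_k^{(t)}\,\frac{N_k^+(\boldsymbol x^{(t)})}{N_k^-(\boldsymbol x^{(t)})},\qquad\boldsymbol p^{(t)}=\frac{\boldsymbol x^{(t)}}{\mathbf 1^\intercal\boldsymbol x^{(t)}},\qquad\boldsymbol x^{(0)}=\boldsymbol p^{(0)}\in\Theta.\tag{4}$$

**Assumption 1** *For each $k$ there are $j\in J^+$ and $j'\in J^-$ with $\delta_{jk}>0$ and $\delta_{j'k}>0$.*

This is Assumption 1 of Zhang & Yin (2019). It holds exactly when (4) defines a map of $\Theta$ into itself. Their ascent property follows from an identity, in which KL denotes the Kullback–Leibler divergence.

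**Lemma 1** *Under Assumption 1, let $\hat{\boldsymbol x}$ be the update of $\boldsymbol x$, let $\hat{\boldsymbol\pi}_j=\boldsymbol\pi_j(\hat{\boldsymbol x})$, and let $y_j=\log(\boldsymbol\delta_j^\intercal\hat{\boldsymbol x}/\boldsymbol\delta_j^\intercal\boldsymbol x)$. Then*

$$\ell(\hat{\boldsymbol x})-\ell(\boldsymbol x)=\sum_{j\in J^-}|b_j|\Big\{y_j(e^{y_j}-1)+e^{y_j}\mathrm{KL}(\hat{\boldsymbol\pi}_j\|\boldsymbol\pi_j)\Big\}+\sum_{j\in J^+}b_j\,\mathrm{KL}(\boldsymbol\pi_j\|\hat{\boldsymbol\pi}_j).$$

### 3.2. Properties of the Iterates

By Lemma 1, $\ell(\boldsymbol p^{(t)})$ increases to a limit $\ell^*$. This limit is finite whenever (2) is proportional to a product of probabilities. In particular, the hypothesis $\ell^*<\infty$ below holds for all data of the form (1).

**Theorem 1** *Suppose that Assumption 1 holds, $\boldsymbol p^{(0)}\in\Theta$, and $\ell^*<\infty$.*

*(i) The iterates have finite length: $\sum_t\|\boldsymbol p^{(t+1)}-\boldsymbol p^{(t)}\|_1<\infty$. The same holds for each sequence $\boldsymbol\pi_j(\boldsymbol p^{(t)})$, $j\in J$. Denote the limits by $\boldsymbol p^*$ and $\boldsymbol\pi_j^*$.*

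*(ii) For each $k$, the ratio $N_k^+(\boldsymbol p^{(t)})/N_k^-(\boldsymbol p^{(t)})$ has a limit $m_k\le1$. We have $m_k=1$ if some $\pi_{jk}^*>0$, and in particular if $p_k^*>0$.*

*(iii) If $\boldsymbol\delta_j^\intercal\boldsymbol p^*>0$ for all $j\in J$, then $\partial\ell(\boldsymbol p^*)/\partial p_k\le0$ for all $k$, with equality when $p_k^*>0$.*

Part (iii) gives the Karush–Kuhn–Tucker conditions on the closed simplex. Since $\partial\ell/\partial p_k=(N_k^+-N_k^-)/p_k$, part (ii) expresses the same conditions in a form that remains meaningful when $\ell$ is undefined at $\boldsymbol p^*$.

For the rates, write $\log_0t=t$ and $\log_rt=\log(\log_{r-1}t)$.

**Theorem 2** *Under the conditions of Theorem 1, there are an integer $R\in\{0,\dots,K-1\}$, rational numbers $\alpha_{jr}$, and constants $c_j,\epsilon>0$ such that*

$$\boldsymbol\delta_j^\intercal\boldsymbol p^{(t)}\sim\frac{c_j}{t^{\alpha_{j1}}(\log t)^{\alpha_{j2}}\cdots(\log_{R-1}t)^{\alpha_{jR}}}\qquad\text{for all }j\in J,\tag{5}$$

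*and $\|\boldsymbol p^{(t)}-\boldsymbol p^*\|_1=O((\log_Rt)^{-\epsilon})$. Exactly one of the following holds.*

*(a) $R=0$, all $\boldsymbol\delta_j^\intercal\boldsymbol p^*$ are positive, and $\ell^*-\ell(\boldsymbol p^{(t)})=O(t^{-1-\epsilon})$.*

*(b) $R\ge1$, some $\boldsymbol\delta_j^\intercal\boldsymbol p^*$ is zero, and*

$$t\,\{\ell^*-\ell(\boldsymbol p^{(t)})\}\longrightarrow\sum_{j\in J^-}|b_j|(\alpha_{j1}-\bar\alpha_1)^2>0.\tag{6}$$

*Here $\bar\alpha_r$ is the mean of $(\alpha_{jr})_{j\in J^-}$ with weights $|b_j|$. The $R$ vectors $(\alpha_{jr}-\bar\alpha_r)_{j\in J^-}$ are nonzero and mutually orthogonal for these weights.*

**Remark 1** *Under (3), every factor (1) is bounded below along the iterates, so all ratios $p_k/p_{k'}$ are bounded below and $\boldsymbol p^*\in\Theta$. In the setting of Zhang & Yin (2019), the whole sequence therefore converges to one stationary point, at the rates of case (a).*

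The proof works with the logarithms $\boldsymbol\eta$ of the sub-sums that have negative counts, and with the error $f=\ell^*-\ell$. Resolution of singularities shows that $\boldsymbol\eta/\log(1/f)$ tends to a rational vector $\boldsymbol z$. If $\boldsymbol z=\mathbf 0$, then $\boldsymbol\eta$ has finite length. Otherwise $\boldsymbol\eta$ escapes like $\boldsymbol z\log t$. Its component orthogonal to $\boldsymbol z$ then descends a new function on the time scale $\log t$, and the argument repeats.

### 3.3. Applications

#### 3.3.1. Tied Rankings and Censored, Truncated Data

Tied Plackett–Luce rankings, team comparisons, and interval-censored, truncated survival data all give products of factors (1). Theorems 1 and 2 apply to them under Assumption 1 alone. By (5), every ratio of two sub-sums in the likelihood has a limit in $[0,\infty]$, even if both sub-sums tend to zero. Zhang & Yin (2019) enforce compactness by adding a small multiple of $\sum_k\log p_k$ to $\ell$. When Assumption 1 holds, this term is not needed for convergence.

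#### 3.3.2. Pairwise Comparisons and Matrix Scaling

Suppose that all $a_k>0$, all original $b_j<0$, and $s=0$. This includes the Bradley–Terry model. Then (4) is one Sinkhorn sweep for $\boldsymbol\Delta$, with row targets $a_k$ and column targets $|b_j|$, and the scaled matrix has entries $|b_j|\pi_{jk}$.

If some nonnegative matrix $(P_{kj})$ has these margins and vanishes wherever $\boldsymbol\Delta$ does, then $\ell\le-\sum_{P_{kj}>0}P_{kj}\log\delta_{jk}$. Each $p_k$ is one of the sub-sums in (5). Hence every nonzero entry of the scaled matrix has an asymptotic form of type (5), for rational margins and any number of blocks.

## 4. Examples

### 4.1. A Limit at Which the Likelihood Is Undefined

Let $L(\boldsymbol p)=p_1p_2p_3/(p_1+p_2)^2$, so that $s=1$. After one iteration $p_1=p_2$, and each iteration increases $1/(p_1+p_2)$ by $3/2$. Thus $\boldsymbol p^*=(0,0,1)^\intercal$, a point to which $L$ has no continuous extension, and $\ell^*-\ell(\boldsymbol p^{(t)})\sim2/(3t)$. The two negative counts have weights $2,1$ and exponents $1,0$, so (6) also gives $2/3$.

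### 4.2. Iterated Logarithms of Every Depth

We use a doubling construction in the spirit of the quiver examples of Haiden et al. (2023). Fix $n\ge1$ and take the vertex set $\{+1,-1\}^n$. For each $r\le n$ and each suffix $(v_{r+1},\dots,v_n)$, draw an edge of *level* $r$,

$$(+1,\dots,+1,v_{r+1},\dots,v_n)\longrightarrow(-1,\dots,-1,v_{r+1},\dots,v_n).$$

Each edge joins two components formed by edges of lower level, and the result is a tree.

Every vertex $v$ is a player and has a partner $\tilde v$. Record one win of $v$ over $w$ for each edge $v\to w$, and one win of $\tilde v$ over $v$. Finally, let $v$ beat $\tilde v$ often enough to have $n+1$ wins in total. This takes at least one game, because at most $n$ edges leave $v$.

**Theorem 3** *For these Bradley–Terry data and every $\boldsymbol p^{(0)}\in\Theta$, we have $R=n$ and*

$$p_v^{(t)}\sim c_v\prod_{r:\,v_r=-1}\frac1{\log_{r-1}t}$$

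*with $c_v>0$. In particular, $\|\boldsymbol p^{(t)}-\boldsymbol p^*\|_1\ge c/\log_{n-1}t$ for some $c>0$ and all large $t$.*

With eight players the parameter error is already at least of order $1/\log t$, although the log-likelihood error is of order $1/t$. No fixed iterated logarithm bounds the parameter error for all data sets.

## 5. Conclusion

The stable weaver converges whenever it is defined and its likelihood values are bounded. Its log-likelihood error is always $O(1/t)$, and this order is attained exactly when a sub-sum vanishes in the limit. The parameters can converge far more slowly, so a small step does not certify a small parameter error. Our results are asymptotic: the limit, the exponents and the constants may depend on the starting point. They give first-order optimality, and do not assert that $\ell^*$ is the global supremum of a nonconcave likelihood.

---

# Supplementary Material

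We drop boldface for vectors. For a function $g$, write $g_t=g(x^{(t)})$ and $Dg=g_{t+1}-g_t$. Write $\partial_\xi g$ for the derivative in the direction $\xi\in\mathbb R^K$ at the current point. The index $t$ is often omitted. Statements about sequences hold for all large $t$, and partial sums start at a fixed large index. On $\mathbb R^{J^-}$ we use the inner product $\langle y,y'\rangle=\sum_{j\in J^-}|b_j|y_jy'_j$ and its norm. All other norms are Euclidean unless indicated.

## A. Proof of Lemma 1

Put $h_k=\log(\hat x_k/x_k)$. If $\delta_{jk}>0$, then $h_k=y_j+\log(\hat\pi_{jk}/\pi_{jk})$. Hence

$$N_k^+=e^{h_k}N_k^-=\sum_{j\in J^-}|b_j|e^{y_j}\hat\pi_{jk}.\tag{7}$$

Evaluating $\sum_kN_k^+h_k$ once from the definition of $N_k^+$ and once from (7) gives

$$\sum_{j\in J^+}b_j\{y_j-\mathrm{KL}(\pi_j\|\hat\pi_j)\}=\sum_{j\in J^-}|b_j|e^{y_j}\{y_j+\mathrm{KL}(\hat\pi_j\|\pi_j)\}.$$

Substitute this in $\ell(\hat x)-\ell(x)=\sum_{j\in J}b_jy_j$. ∎

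## B. A Consequence of Resolution of Singularities

"Subanalytic" means globally subanalytic. This class contains the semialgebraic sets and maps, and the restrictions of analytic functions to compact intervals. It is closed under Boolean operations, images, composition and closure, and closure preserves dimension (van den Dries & Miller, 1996). We use two results from Bierstone & Milman (1988, Theorem 0.1 and Corollary 4.9).

**(R1)** A closed subanalytic subset of $\mathbb R^m$ is the image of a real analytic manifold of the same dimension under a proper analytic map.

**(R2)** Let $P$ be an analytic function on a real analytic manifold $\mathcal M$ that does not vanish identically on any component. There is a proper surjective analytic map $\mathcal M'\to\mathcal M$, a local isomorphism on a dense open set, such that the pullback of $P$ has normal crossings. That is, in suitable coordinates centered at any point, it is a monomial times a nowhere vanishing analytic function.

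Let $U\subset(0,\infty)^K$ be open and subanalytic. Call a $C^1$ function $g$ on $U$ *logarithmic* if $e^g$ is subanalytic. A map is logarithmic if its coordinates are. Logarithmic functions are closed under sums and rational multiples. A bounded $C^1$ function is logarithmic if and only if it is subanalytic.

**Lemma 2** *Let $g:U\to\mathbb R^n$, $G$ and $\sigma$ be logarithmic maps on $U$, with $\sigma$ bounded. There are a finite set $W\subset\mathbb Z^n$ and a constant $C$ with the following property. For each $x\in U$ there are $w_i\in W$, $\rho_i\ge0$ and $\xi_i\in\mathbb R^K$, $i=1,\dots,K$, such that at $x$,*

$$\Big|g-\sum_i\rho_iw_i\Big|\le C,\qquad\rho_i\le C(1+|g|),$$

$$|\partial_{\xi_i}g-w_i|+|\partial_{\xi_i}\sigma|\le Ce^{-\rho_i},\qquad|\partial_{\xi_i}G|\le C.$$

*If $n=1$ and $g(x)$ is sufficiently large, then $\partial_{\xi_i}g\ge1/2$ for some $i$.*

**Proof.** List the coordinates of $g,\sigma,G$ and the functions $\log x_k$ as $F_1,\dots,F_m$. Define $\Phi:U\to(0,1)^m$ by $\Phi_l=e^{F_l}/(1+e^{F_l})$. The closure $Y$ of $\Phi(U)$ is compact, subanalytic and of dimension $K$. The set $\Phi(U)$ is the graph of a continuous map over an open set in the coordinates $x_k/(1+x_k)$, so it is open in $Y$.

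By (R1), $Y=\varphi(\mathcal M)$ for a compact analytic manifold $\mathcal M$ of dimension $K$ and an analytic map $\varphi$. Delete the components on which $P=\prod_l\varphi_l(1-\varphi_l)$ vanishes identically. The image of $\varphi$ still contains $\Phi(U)$. By (R2), we may assume that $P$ has normal crossings, and then so do its factors in the same coordinates.

Cover $\mathcal M$ by finitely many charts $y\in(-1,1)^K$ in which each $\varphi_l$ and each $1-\varphi_l$ is a monomial times a function that is analytic and nonzero near the closed cube. The two functions cannot both vanish at $y=0$, so one of the two monomials is $1$. Where $P\ne0$, we therefore have

$$\log\frac{\varphi_l}{1-\varphi_l}=\sum_{i:\,w_{il}\ne0}w_{il}\log\frac1{|y_i|}+h_l(y).\tag{8}$$

Here $h_l$ and its first derivatives are bounded. For fixed $l$, the nonzero integers $w_{il}$ have a common sign.

Given $x$, choose a chart and a point $y$ with $\varphi(y)=\Phi(x)$. Near $y$ we have $\varphi=\Phi\circ X$ for an analytic map $X$ into $U$, which is read from the coordinates $x_k/(1+x_k)$. The left side of (8) is then $F_l\circ X$. Set $\rho_i=\log(1/|y_i|)\in(0,\infty]$ and $\xi_i=-y_i\,\partial X/\partial y_i$. Differentiating (8) gives

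$$\partial_{\xi_i}F_l=w_{il}+O(e^{-\rho_i}).$$

The common sign in (8) gives $\rho_i\le|F_l(x)|+O(1)$ whenever $w_{il}\ne0$. For a coordinate of $\sigma$, therefore, either $w_{il}=0$ or $\rho_i=O(1)$. In both cases its derivative is $O(e^{-\rho_i})$.

Let $w_i$ collect the $w_{il}$ that belong to $g$, and reset $\rho_i$ to $0$ when $w_i=0$. All four bounds now hold, with uniform constants because there are finitely many charts.

If $n=1$, some $i$ has $\rho_iw_i\ge(g(x)-C)/K$. For large $g(x)$, this forces $w_i\ge1$ and makes $\rho_i$ large, which proves the last claim. ∎

## C. Descent Systems

Fix the sequence $x^{(t)}$ and a bounded logarithmic map $\sigma$ on $(0,\infty)^K$. Let $H$ be a linear subspace of $\mathbb R^{J^-}$. A *descent system in $H$* is a triple $(f,\eta,\gamma)$ with the following properties.

- The maps $f:U\to(0,1)$ and $\eta:U\to H$ are logarithmic, where $U$ is an open subanalytic set containing $x^{(t)}$ for all large $t$.
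- The sequence $f_t$ strictly decreases to $0$.
- The numbers $\gamma_t>0$ are bounded, and $T_t=\sum_{t'<t}\gamma_{t'}\to\infty$.
- Put $\lambda_t=\{\gamma_t(f_t-f_{t+1})\}^{1/2}$. There are $c,C,\epsilon>0$ and a logarithmic map $G$ on $U$ such that, for all large $t$ and all $\xi\in\mathbb R^K$,

$$|D\eta|^2+c|D\sigma|^2\le\lambda^2,\tag{9}$$

$$\big|\gamma\,\partial_\xi f+\langle D\eta,\partial_\xi\eta\rangle\big|\le C|D\sigma|\,|\partial_\xi\sigma|+C\lambda f^\epsilon|\partial_\xi G|.\tag{10}$$

**Lemma 3** *Let $(f,\eta,\gamma)$ be a descent system in $H$, and put $u=-\log f$. Then $f_t=O(1/T_t)$, and one of the following holds.*

*(I) For some $\epsilon>0$, we have $\sum_{t'\ge t}\lambda_{t'}=O(f_t^\epsilon)$ and $f_t=O(T_t^{-1-\epsilon})$.*

*(II) There are a nonzero rational vector $z\in H$, a descent system $(f',\eta',\gamma')$ in $H\cap z^\perp$ with partial sums $T'_t$, and a function $\phi$ such that*

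$$\eta=\eta'+(u-\phi)z,\qquad\sum_{t'\ge t}|D\phi_{t'}|=O(f'_t),\qquad T_tf_t\to|z|^2,\qquad T'_t\sim|z|^2\log T_t.$$

**Proof.** Put $\tau=\gamma f$ and $d=1-f_{t+1}/f_t\in(0,1)$. Then

$$\lambda^2=\tau d,\qquad d\le Du,\qquad\gamma\,\partial_\xi f=-\tau\,\partial_\xi u.$$

For $0<\epsilon\le1$, the bounds $\epsilon d\le1-(1-d)^\epsilon\le d$ give

$$\epsilon f^\epsilon d\le f_t^\epsilon-f_{t+1}^\epsilon\le f^\epsilon d.\tag{11}$$

*Step 1: first estimates.* Apply the last claim of Lemma 2 to $g=u$, with $(G,\eta)$ in place of $G$. It gives $\xi$ with $\partial_\xi u\ge1/2$ and $\partial_\xi(\sigma,G,\eta)=O(1)$. By (9) and (10), and then by $\lambda^2=\tau d$,

$$\tau=O(\lambda),\qquad\lambda=O(d).\tag{12}$$

Thus $D(1/f)\ge d/f\ge c'\gamma$ for some $c'>0$, which proves $f=O(1/T)$. Also $|D\eta|=O(Du)$, so $\eta=O(u)$.

Now apply Lemma 2 to $g=(u,\eta)$ at $x^{(t)}$. Write $w_i=(n_i,\omega_i)$ with $n_i\in\mathbb Z$ and $\omega_i\in\mathbb Z^{J^-}$. Then $\rho_i=O(u)$ and

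$$(u,\eta)=\sum_i\rho_i(n_i,\omega_i)+O(1).\tag{13}$$

Taking $\xi=\xi_i$ in (10), and using (9) and (12), gives

$$\langle D\eta,\omega_i\rangle=\tau n_i+O\big(\lambda(e^{-\rho_i}+f^\epsilon)\big).\tag{14}$$

Multiply (14) by $\rho_i$ and sum over $i$. Since $\rho_ie^{-\rho_i}$ and $uf^\epsilon$ are bounded,

$$\langle D\eta,\eta\rangle=\tau u+O(\lambda).\tag{15}$$

*Step 2: the bounded sequence $z_t=\eta_t/u_t$ has a rational limit.* Define

$$\beta=\frac{D\eta}{Du},\qquad\chi=\frac{\tau}{Du},\qquad\kappa=\frac{Du}{u_{t+1}}\in(0,1).$$

Then $z_{t+1}=(1-\kappa)z_t+\kappa\beta$. By (9), (12) and (15), we have $|\beta|^2\le\chi=O(1)$ and $\langle\beta,z_t\rangle=\chi+O(1/u)$. Put $S_t=|z_t-\beta|^2+2(\chi-|\beta|^2)$, a sum of two nonnegative terms. Convexity of the squared norm gives

$$|z_t|^2-|z_{t+1}|^2\ge\kappa(|z_t|^2-|\beta|^2)=\kappa S_t+O(\kappa/u_t).$$

The error is summable because $\kappa/u_t=1/u_t-1/u_{t+1}$. Hence $\sum\kappa_tS_t<\infty$, and $|Dz_t|^2\le\kappa_tS_t\to0$. On the other hand $\sum\kappa_t=\infty$, because $1-\kappa_t=u_t/u_{t+1}$ and $u_t\to\infty$.

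Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $W$. For each $V\in\mathcal V$, take the point of least norm in the affine space $\{y:(1,y)\in V\}$, if that space is nonempty. These points form a finite set $Z$. They are rational, since $W$ and the inner product are rational.

Suppose that $S_t\to0$ and $z_t\to\bar z$ along a subsequence. We claim that $\bar z\in Z$. Along this subsequence $\beta\to\bar z$ and $\chi\to|\bar z|^2$. Pass to a further subsequence on which each $w_i$ is constant and each $\rho_i/u$ converges. Let $I$ index the positive limits, and let $V$ be the span of the $w_i$ with $i\in I$. By (13), $(1,\bar z)\in V$. Dividing (14) by $Du$ gives $\langle\bar z,\omega_i\rangle=|\bar z|^2n_i$ for $i\in I$. Thus $\langle\bar z,y\rangle=|\bar z|^2$ whenever $(1,y)\in V$, so $\bar z$ is the point of least norm. This proves the claim.

Fix $\theta>0$ and let $B=\{t:\operatorname{dist}(z_t,Z)\ge\theta\}$. By the claim, $S_t$ is bounded away from zero for large $t\in B$. Hence $\sum_{t\in B}\kappa_t<\infty$. It follows that $\sum_{t\in B}|Dz_t|<\infty$ and that the complement of $B$ is infinite. If $t'\le t$ is the last index outside $B$, then

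$$\operatorname{dist}(z_t,Z)\le\theta+|Dz_{t'}|+\sum_{t''\in B,\ t''>t'}|Dz_{t''}|=\theta+o(1).$$

So $\operatorname{dist}(z_t,Z)\to0$. Since $Z$ is finite and $Dz_t\to0$, the sequence converges to some $z\in Z\cap H$.

*Step 3: a sharper relation in the direction $z$.* Choose $\theta>0$ smaller than the distance from $(1,z)$ to every $V\in\mathcal V$ that does not contain it. Decrease $\epsilon$ so that it is rational, $\epsilon<1/2$, and $K\epsilon\max_{w\in W}|w|\le\theta/2$. This preserves (10).

Let $I_t=\{i:\rho_i\ge\epsilon u\}$. By (13), the distance from $(1,z)$ to the span of $\{w_i:i\in I_t\}$ is at most $\theta/2+o(1)$. For large $t$, therefore, $(1,z)$ is a linear combination of these $w_i$. Its coefficients can be chosen bounded because $W$ is finite. For $i\in I_t$ we have $e^{-\rho_i}\le f^\epsilon$. The same linear combination of the relations (14) gives

$$\langle D\eta,z\rangle=\tau+O(\lambda f^\epsilon).\tag{16}$$

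*Step 4: the case $z=0$.* Now $\tau=O(\lambda f^\epsilon)$. With $\lambda^2=\tau d$, this gives $\lambda=O(f^\epsilon d)$ and $\tau=O(f^{2\epsilon}d)$. The first bound and (11) give the tail estimate in (I). The second gives, for some $c'>0$,

$$D(f^{2\epsilon-1})\ge(1-2\epsilon)f^{2\epsilon-1}d\ge c'\gamma.$$

Thus $f=O(T^{-1/(1-2\epsilon)})$, and (I) holds.

*Step 5: a new monotone function when $z\ne0$.* Define

$$\mu=z/|z|^2,\qquad\phi=u-\langle\mu,\eta\rangle,\qquad\eta'=\eta-\langle\mu,\eta\rangle z.$$

Then $\eta'$ is the projection of $\eta$ on $H\cap z^\perp$, and $\eta=\eta'+(u-\phi)z$. Both $\phi$ and $\eta'$ are logarithmic, because $z$ and the inner product are rational. By (9) and (16), there is $C_1>0$ with

$$|D\eta'|^2+c|D\sigma|^2\le\tau d-\langle D\eta,z\rangle\langle\mu,D\eta\rangle\le\tau D\phi+C_1\lambda^2f^\epsilon.$$

Set $M=(C_1+1)/\epsilon$ and $\psi=\phi-Mf^\epsilon$. This function is logarithmic, since $Mf^\epsilon$ is bounded and subanalytic. By (11),

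$$|D\eta'|^2+c|D\sigma|^2+\lambda^2f^\epsilon\le\tau D\psi=:\lambda'^2.\tag{17}$$

In particular, $\psi_t$ is strictly increasing. Direct differentiation gives

$$\begin{aligned}\tau\partial_\xi\psi-\langle D\eta',\partial_\xi\eta'\rangle={}&\tau\partial_\xi u-\langle D\eta,\partial_\xi\eta\rangle\\&+(\langle D\eta,z\rangle-\tau)\langle\mu,\partial_\xi\eta\rangle+M\epsilon\tau f^\epsilon\partial_\xi u.\end{aligned}$$

Put $G'=(G,u,\eta)$. By (10), (12) and (16), there is $C_2$ with

$$\big|\tau\partial_\xi\psi-\langle D\eta',\partial_\xi\eta'\rangle\big|\le C_2|D\sigma|\,|\partial_\xi\sigma|+C_2\lambda f^\epsilon|\partial_\xi G'|.\tag{18}$$

*Step 6: $\psi_t$ is bounded.* Let $T'_t=\sum_{t'<t}\tau_{t'}$. The errors in (16) are summable by (11) and (12). Therefore

$$T'_t=\langle\eta_t,z\rangle+\text{const}+o(1)=|z|^2(u_t-\phi_t)+\text{const}+o(1).\tag{19}$$

Since $z_t\to z$, both $\phi_t$ and $\psi_t$ are $o(u_t)$. Hence $T'_t\sim|z|^2u_t$.

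Suppose that $\psi_t\to\infty$. Lemma 2 gives $\xi$ with $\partial_\xi\psi\ge1/2$ and $\partial_\xi(\sigma,G')=O(1)$. Then (17) and (18) give $\tau=O(\lambda')$, that is, $\tau=O(D\psi)$. Summing yields $T'_t=O(\psi_t)=o(u_t)$, a contradiction. So $\psi_t$ increases to a finite limit $\psi^*$.

*Step 7: the new system.* Take $\gamma'=\tau$, and take $f'=\psi^*-\psi$ on the open subanalytic set where $0<\psi^*-\psi<1$. By (17) and (11), $D\psi\ge f^\epsilon d\ge f_t^\epsilon-f_{t+1}^\epsilon$, so $f'_t\ge f_t^\epsilon$. Together with (17), this gives $\lambda f^\epsilon\le\lambda'(f')^{1/2}$. Thus (17) and (18) imply (9) and (10) for $(f',\eta',\gamma')$, with exponent $1/2$. The sequence $\gamma'$ is bounded and $T'\to\infty$, so this is a descent system. Moreover,

$$\sum_{t'\ge t}|D\phi_{t'}|\le f'_t+Mf_t^\epsilon=O(f'_t).$$

Finally, let $E_t=\exp(T'_t/|z|^2)$. Since $\phi_t$ converges, (19) gives $E_t\sim c_0/f_t$ for some $c_0>0$. As $\tau\to0$,

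$$DE=E\,(e^{\tau/|z|^2}-1)\sim c_0\gamma/|z|^2.$$

Summing gives $E_t\sim c_0T_t/|z|^2$. Hence $T_tf_t\to|z|^2$ and $T'_t\sim|z|^2\log T_t$, which proves (II). ∎

## D. Proofs of Theorems 1 and 2

For $j\in J$ let $\eta_j=\log\delta_j^\intercal x$. Put $\eta=(\eta_j)_{j\in J^-}$, and let $\sigma$ list the functions $\sigma_{jk}=\sqrt{\pi_{jk}}$ with $j\in J$ and $\delta_{jk}>0$. The maps $\eta$ and $\sigma$ are logarithmic. So is $\ell$, because the counts are rational.

If $D\ell=0$ at some step, Lemma 1 shows that $\eta_j$ and $\pi_j$ do not change for any $j\in J^-$. By Assumption 1, $x^{(t)}$ is then a positive fixed point, and both theorems hold with $R=0$. We may therefore assume that $D\ell>0$ at every step. Since $\ell^*<\infty$, the sequence $D\ell$ is summable.

### D.1. The Algorithm Gives a Descent System

Lemma 1 implies that $D\eta\to0$. The inequality $y(e^y-1)\ge y^2(1-|y|)$ then gives $D\eta=O(\sqrt{D\ell})$. We also have the standard bound $\mathrm{KL}(P\|Q)\ge\sum_k(\sqrt{P_k}-\sqrt{Q_k})^2$. Lemma 1 now yields, for suitable $c,C>0$,

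$$|D\eta|^2+c|D\sigma|^2\le\gamma\,D\ell,\qquad\gamma:=1+C\sqrt{D\ell}.$$

This is (9) for $f=\ell^*-\ell$, defined on the set where $0<\ell^*-\ell<1$. With (7), it also gives

$$N_k^+-N_k^-=O(\sqrt{D\ell}).\tag{20}$$

For (10), take $G=(\log x_k)_k$ and put $\nu=\partial_\xi G$. Then $\partial_\xi\eta_j=\sum_k\pi_{jk}\nu_k$ and $\partial_\xi\sigma_{jk}=\frac12\sigma_{jk}(\nu_k-\partial_\xi\eta_j)$. By (7) and $\sum_kD\pi_{jk}=0$,

$$\begin{aligned}\partial_\xi\ell&=\sum_k(N_k^+-N_k^-)\nu_k\\&=\sum_{j\in J^-}|b_j|\Big\{(e^{D\eta_j}-1)\partial_\xi\eta_j+e^{D\eta_j}\sum_kD\pi_{jk}\,(\nu_k-\partial_\xi\eta_j)\Big\}.\end{aligned}$$

Substituting $D\pi_{jk}=2\sigma_{jk}D\sigma_{jk}+(D\sigma_{jk})^2$, we obtain

$$\partial_\xi\ell=\langle D\eta,\partial_\xi\eta\rangle+O(|D\sigma|\,|\partial_\xi\sigma|)+O(|\nu|\,D\ell).$$

By (20), multiplying the left side by $\gamma$ changes it by $O(|\nu|\,D\ell)$. Since $D\ell\le\lambda f^{1/2}$, condition (10) holds with $\epsilon=1/2$. Thus $(f,\eta,\gamma)$ is a descent system in $\mathbb R^{J^-}$, with $T_t\sim t$.

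### D.2. Repeated Reduction

Apply Lemma 3 repeatedly. Alternative (II) lowers the dimension, so it occurs a finite number $R$ of times before (I) occurs. We obtain systems $(f^{[r]},\eta^{[r]},\gamma^{[r]})$ for $r=0,\dots,R$, functions $\phi_1,\dots,\phi_R$, and nonzero, mutually orthogonal rational vectors $z_1,\dots,z_R$.

By induction, $T_t^{[r]}\sim|z_r|^2\log_rt$ for $1\le r\le R$. The increasing sequences $u_r=-\log f^{[r-1]}$ therefore satisfy

$$u_r=\log_rt+\text{const}+o(1).\tag{21}$$

Call a sequence $y_t$ *regular* if $\sum_{t'\ge t}|Dy_{t'}|=O((\log_Rt)^{-\epsilon})$ for some $\epsilon>0$. A regular sequence converges, and any map that is $C^1$ near its limit preserves regularity. By (I) and (9), $\sigma$ and $\eta^{[R]}$ are regular. Each $\phi_r$ is regular, since $f^{[r]}=O(1/\log_rt)$. Hence every $\pi_j$ is regular, and for $j\in J^-$,

$$\eta_j=\sum_{r=1}^Rz_{rj}u_r+\text{a regular sequence}.\tag{22}$$

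We extend (22) to $j\in J^+$. For any $j\in J$, choose $k$ with $\pi_{jk}^*>0$. By (20), $N_k^+$ and $N_k^-$ have the same positive limit, so $\pi_{j'k}^*>0$ for some $j'\in J^-$. For any such $j'$, the difference

$$\eta_j-\eta_{j'}=\log\frac{\delta_{jk}\,\pi_{j'k}}{\delta_{j'k}\,\pi_{jk}}$$

is regular. Thus (22) holds for all $j\in J$, with $z_{rj}=z_{rj'}$. The same argument shows that the rows $(z_{1j},\dots,z_{Rj})$ take at most $K$ distinct values.

Summing (7) over $k$ gives $\sum_{j\in J^-}|b_j|(e^{D\eta_j}-1)=0$. Hence $\langle\mathbf 1,D\eta\rangle=O(D\ell)$, and $\langle\mathbf 1,\eta\rangle$ is bounded. By (21) and (22), every $z_r$ is orthogonal to $\mathbf 1$. The matrix $[\mathbf 1,z_1,\dots,z_R]$ thus has rank $R+1$ and at most $K$ distinct rows, so $R\le K-1$.

### D.3. Return to the Simplex

Choose $j_0$ whose row is lexicographically largest, and put $\alpha_{jr}=z_{rj_0}-z_{rj}$. Then $e^{\eta_j-\eta_{j_0}}$ is the product of a regular sequence with positive limit and $e^{-y}$, where $y=\sum_r\alpha_{jr}u_r$.

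We check that $e^{-y}$ is regular. This is clear if all its coefficients vanish. Otherwise the first nonzero coefficient, say $\alpha_{jr_0}$, is positive. By (21), there is $c>0$ with $y\ge cu_r$ for all $r\ge r_0$. Also by (21), $Du_r\to0$. Therefore

$$|De^{-y}|=O\Big(\sum_{r\ge r_0}e^{-cu_r}Du_r\Big)=O\Big(-\sum_{r\ge r_0}De^{-cu_r}\Big).$$

The right side telescopes, and its tail sums are $O((\log_{R-1}t)^{-c})$.

For each $k$, choose $j$ with $\delta_{jk}>0$. Then $x_ke^{-\eta_{j_0}}=e^{\eta_j-\eta_{j_0}}\pi_{jk}/\delta_{jk}$ is regular. The vector $xe^{-\eta_{j_0}}$ has a nonzero limit, since $\delta_{j_0}^\intercal xe^{-\eta_{j_0}}=1$. Normalizing it shows that $p^{(t)}$ is regular. This proves Theorem 1(i) and the bound on $\|p^{(t)}-p^*\|_1$. It also shows that $e^y\delta_j^\intercal p^{(t)}$ has a positive limit, which by (21) is (5).

If $R=0$, all sub-sums have positive limits, and alternative (I) gives Theorem 2(a). Suppose that $R\ge1$. Orthogonality to $\mathbf 1$ gives $\alpha_{jr}-\bar\alpha_r=-z_{rj}$. The vector $z_1$ is not constant, so some $\alpha_{j1}>0$, and then $\delta_j^\intercal p^*=0$. The first application of (II) gives $tf_t\to|z_1|^2$, which is (6). This proves Theorem 2.

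### D.4. Optimality of the Limit

By Assumption 1, each of the two sums

$$\frac{N_k^\pm}{p_k}=\sum_{j\in J^\pm}\frac{|b_j|\delta_{jk}}{\delta_j^\intercal p}$$

has a positive term. By (5), each is asymptotic to a positive constant times a product of powers of $t,\log t,\dots$. Their ratio therefore has a limit $m_k\in[0,\infty]$.

If $m_k>1$, then $x_k^{(t)}$ grows at least exponentially by (4). This contradicts $\log x_k\le\eta_j+O(1)=O(\log t)$, which holds for any $j$ with $\delta_{jk}>0$. Hence $m_k\le1$.

If some $\pi_{jk}^*>0$, then $N_k^+$ and $N_k^-$ have the same positive limit by (20), so $m_k=1$. If $p_k^*>0$, then $\pi_{jk}^*>0$ for every $j$ with $\delta_{jk}>0$. This proves Theorem 1(ii).

Under the hypothesis of (iii), $\ell$ is smooth near $p^*$ and $N_k^-/p_k$ has a finite positive limit. Part (iii) follows by passing to the limit in

$$\frac{\partial\ell}{\partial p_k}=\frac{N_k^-}{p_k}\Big(\frac{N_k^+}{N_k^-}-1\Big).\qquad∎$$

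## E. Proof of Theorem 3

Every player wins a game, so Assumption 1 holds and $N_k^+=a_k>0$. Define $\theta_v=\frac12\sum_{r=1}^nv_r\log_rt$. By (21) and (22),

$$\log x_v=\theta_v+d_v+O(1),$$

where $d_v$ is a finite linear combination of the functions $\log_rt$, $r\ge1$. Any such combination either vanishes identically or tends to $\pm\infty$. We show that every $d_v$ vanishes.

If $v$ beats $\tilde v$ in $n_v\ge1$ games, then $N_{\tilde v}^-=(n_v+1)x_{\tilde v}/(x_v+x_{\tilde v})\to1$ by (20). Hence $\log x_{\tilde v}=\log x_v+O(1)$. Also by (20),

$$a_k\,D\log x_k=N_k^+-N_k^-+O(D\ell).$$

Each pair $\{v,\tilde v\}$ has $n+2$ wins in total. For any set $S$ of vertices, it follows that

$$(n+2)\sum_{v\in S}\log x_v^{(t)}=\sum_{t'<t}\ \sum_{v\in S}\ \sum_{k\in\{v,\tilde v\}}(N_k^+-N_k^-)(x^{(t')})+O(1).\tag{23}$$

Games played within $S$, including games with partners, contribute zero to the right side. Taking $S$ to be the whole tree gives $\sum_vd_v=0$.

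Let $e=(v\to w)$ be an edge of level $r$, and let $S_e$ be the component containing $v$ after $e$ is deleted. Group the vertices by their last $n-r$ coordinates. Then $S_e$ consists of some complete groups, together with the half of the group of $v$ whose $r$-th coordinate is $+1$. Hence $\sum_{v'\in S_e}\theta_{v'}\sim2^{r-2}\log_rt$. Only the game $e$ leaves $S_e$, so (23) gives

$$\sum_{v'\in S_e}d_{v'}=\frac{F_e(t)}{n+2}-(2^{r-2}+o(1))\log_rt,\qquad F_e(t)=\sum_{t'<t}\frac{x_w^{(t')}}{x_v^{(t')}+x_w^{(t')}}.\tag{24}$$

Since $\theta_v-\theta_w=\sum_{r'\le r}\log_{r'}t$, we have

$$\frac{x_w}{x_v}=e^{-(d_v-d_w)+O(1)}\,\frac{\mathrm d}{\mathrm dt}\log_rt.$$

If $d_v-d_w\to+\infty$, then $F_e=o(\log_rt)$, and the left side of (24) is eventually negative. If $d_v-d_w\to-\infty$, then $F_e/\log_rt\to\infty$, because $x_w/(x_v+x_w)\ge\frac12\min(1,x_w/x_v)$. The left side of (24) is then eventually positive. In the remaining case $d_v=d_w$. In all cases,

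$$(d_v-d_w)\sum_{v'\in S_e}d_{v'}\le0\qquad\text{for large }t.$$

Since $\sum_vd_v=0$, summation by parts on the tree gives

$$\sum_vd_v^2=\sum_{e=(v\to w)}(d_v-d_w)\sum_{v'\in S_e}d_{v'}\le0.$$

Thus $\log x_v=\theta_v+O(1)$ for all $v$. Comparison with (22) gives $R=n$. The largest $\theta_v$ belongs to $(+1,\dots,+1)$, so normalization and (5) give the stated asymptotic form of $p_v^{(t)}$. The player $(+1,\dots,+1,-1)$ gives the lower bound on the parameter error. ∎
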